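# FLIX or Intractable: A Dichotomy for Personalization in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for personalized federated learning choose a shared model to minimize the loss that clients incur after personalizing it. MAML personalizes by gradient steps. FLIX personalizes by mixing with a precomputed local minimizer, and was proposed as a convenient approximation of MAML. We show that this choice is forced. Within a broad class of first-order personalization rules, and for smooth strongly convex losses, FLIX is the only rule whose objective can be minimized with communication subexponential in the dimension. This holds even when local computation is free.

For MAML with the standard stepsize, we determine exactly the best worst-case guarantee that can be obtained efficiently. It is the guarantee of the one-shot average that initializes FLIX. Improving on it by any constant factor is NP-hard and requires exponentially many bits, even when some shared model solves every client's problem in two steps. We also explain why intuition from quadratic losses fails: $H$ gradient steps on a strongly convex loss can compute any Lipschitz map, up to a sharp bound on its Lipschitz constant.

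## 1 INTRODUCTION

In federated learning, $n$ clients with private losses $f_1,\dots,f_n$ train together. When their data differ, it is common to share one model $x$ and let client $i$ turn it into a personal model $T_i(x)$. A natural way to choose $x$ is to minimize the excess loss of the deployed models:
$$\min_{x\in\mathbb R^d}\ \Phi(x):=\frac1n\sum_{i=1}^n\big[f_i(T_i(x))-f_i(x_i)\big],\tag{PFL}$$
where $x_i$ minimizes $f_i$. In MAML (Finn et al., 2017) and its federated version (Fallah et al., 2020), $T_i$ consists of a few gradient steps. In FLIX (Gasanov et al., 2022), it is the explicit mixture
$$T_i(x)=\alpha x+(1-\alpha)x_i.\tag{FLIX}$$

Gasanov et al. observed that fine-tuning on a quadratic loss produces a matrix-weighted mixture of $x$ and $x_i$, and replaced the matrix by a scalar. For convex losses this gives a convex finite sum, which they minimize by standard methods starting from the average of the $x_i$. One might hope that a better solver could minimize the fine-tuned objective as well, at least for strongly convex losses. This paper asks:

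> *Which ways of personalizing a shared model give an objective that can be minimized efficiently, and how much can be achieved for the others?*

### 1.1 Key results

All losses are $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$.

- **FLIX is the only tractable rule.** We consider rules that combine the shared model, the local minimizer and finitely many gradients. If a nondegenerate rule of this kind is not FLIX, then minimizing (PFL) to constant accuracy takes $e^{\Omega(d)}$ bits of communication (Theorem 2). A single arbitrarily small gradient step is enough to cause this, and $\kappa$ may be arbitrarily close to $1$.

- **One-shot averaging is an optimal meta-learner.** For $H$-step MAML with stepsize $1/L$, the average of the local minimizers has loss at most $\tau_HV$. Here $V$ is the variance of the minimizers and $\tau_H$ is explicit. Guaranteeing less than $(1-\epsilon)\tau_HV$ takes exponential communication and is NP-hard. For unseen clients it is impossible with any finite number of training clients, already in dimension three. For $H\ge2$, all this holds when the optimal value is zero (Theorem 3).

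- **Local steps are universal.** With $2d+1$ auxiliary coordinates, $H$ gradient steps can compute any map on a bounded subset of $\mathbb R^d$ whose Lipschitz constant is at most $(1-1/\kappa)^H\cos^{H+1}\frac{\pi}{H+1}$. This constant is best possible (Theorem 1).

### 1.2 Related work

Yi et al. (2023) accelerate the solution of FLIX. Hanzely et al. (2020) give optimal algorithms for the penalized formulation of Hanzely and Richtárik (2020). These works study objectives that are convex by design.

For MAML, Fallah et al. (2020) prove convergence to stationary points, and Charles and Konečný (2021) analyze quadratic losses. Finn et al. (2019) show that the one-step objective is convex when the stepsize is small relative to bounds on the gradients and third derivatives. The closest negative results we know are examples of nonconvexity. Mishchenko et al. (2023) give convex losses for which implicit MAML is nonconvex or nonsmooth, and Molybog and Lavaei (2020) study when spurious minima occur. Such examples do not exclude efficient algorithms. Saunshi et al. (2020) give a convex problem in which no initialization permits learning from few samples. In our instances a perfect initialization exists but cannot be found.

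Initializing near the mean of the task minimizers was analyzed by Denevi et al. (2019) and Khodak et al. (2019). The constant $\tau_H$ is the known worst-case rate of gradient descent (Drori and Teboulle, 2014; Taylor et al., 2017; Kim, 2024). What is new is that no efficient meta-learner improves on it. This is an analogue of approximation resistance (Håstad, 2001). We borrow from Feldman (2016) the idea of encoding a subset of a large packing in a convex function.

Charles and Rush (2022) show that iterated gradient fields need not be conservative. Theorem 1 shows that, apart from a Lipschitz bound, they need not have any structure. Its proof adapts the classical idea of realizing a contraction by a motion in higher dimension (Alexander, 1985; Bezdek and Connelly, 2002).

## 2 THE PERSONALIZED FORMULATION

Fix $0<\mu<L$ and put $q=1-\mu/L$. Let $\mathcal F$ be the class of $L$-smooth, $\mu$-strongly convex functions, and write $x_f$ for the minimizer of $f\in\mathcal F$.

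### 2.1 Personalization rules

A *rule* computes, from a shared model $x$, the points
$$y_t=\alpha_tx+(1-\alpha_t)x_f-\sum_{j<t}\gamma_{t,j}\nabla f(y_j),\qquad t=0,\dots,H,\tag{1}$$
and deploys $T_f(x)=y_H$. Client $i$ uses $T_i=T_{f_i}$.

The weights $\alpha_t\in(0,1]$ are constants. Each stepsize $\gamma_{t,j}$ is a function of the Gram matrix of $x-x_f,\nabla f(y_0),\dots,\nabla f(y_{t-1})$, real-analytic on a neighborhood of the positive semidefinite cone. Neither depends on $d$.

FLIX is the case $H=0$. Constant stepsizes cover MAML with any schedule, heavy-ball and Nesterov fine-tuning, steps on a proximal subproblem, and interpolation between the fine-tuned and shared models. Variable stepsizes cover AdaGrad-Norm and analytic forms of gradient clipping.

A rule is *nondegenerate* if it retains the shared model on some isotropic quadratic. Precisely, there must be $\lambda_0\in[\mu,L]$ and $c_0>0$ such that
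$$\|T_f(x)\|\ge c_0\|x\|\quad\text{for all }x,\qquad\text{where } f=\tfrac{\lambda_0}2\|\cdot\|^2.\tag{2}$$
Every rule with constant stepsizes is nondegenerate, because then $T_f(x)=p(\lambda_0)x$ for a polynomial with $p(0)=\alpha_H\neq0$. A rule with bounded stepsizes is nondegenerate once $\mu$ is small enough, because $T_f(x)=(\alpha_H+O(\lambda_0))x$.

In a *protocol*, each client knows its own loss completely and has unlimited computing power. Clients share randomness and broadcast arbitrary messages over any number of rounds. The output is determined by the messages and the shared randomness. The cost is the worst-case total number of bits. Lower bounds in this model also apply to communication through a server.

### 2.2 Motivation: from quadratic to convex fine-tuning

On a quadratic loss, $H$ gradient steps form an affine map with a symmetric matrix (Gasanov et al., 2022, Proposition 1). On a general $f\in\mathcal F$, they form a $q^H$-Lipschitz map when the stepsize is $1/L$. Our first result says that almost nothing else survives. All proofs are in the appendix.

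**Theorem 1.** *Let $H\ge2$ and*
$$\ell_H=q^H\cos^{H+1}\frac{\pi}{H+1}.$$
*Let $X\subset\mathbb R^d$ be bounded and let $N:X\to\mathbb R^d$ be $\ell_H$-Lipschitz. There is $f\in\mathcal F$ on $\mathbb R^d\times\mathbb R^{2d+1}$ such that, for every $x\in X$, $H$ gradient steps of size $1/L$ carry $(x,0)$ to a point whose first block is $N(x)$. The statement fails for every larger constant, however many auxiliary coordinates are allowed.*

The cosine factor is $1/8$ for $H=2$, and is at least $1-\pi^2/(2H+2)$ in general.

The theorem also applies to Local GD, the other motivation for FLIX. Give a second client the mirror image of $f$ in the auxiliary coordinates. One round of Local GD then maps $(x,0)$ to $(N(x),0)$. Thus Local GD with two strongly convex clients can follow any $\ell_H$-Lipschitz dynamics on a bounded set.

## 3 THEORY AND ALGORITHMS

Theorem 1 suggests that a convex loss can store a large table which fine-tuning then reads. The results of this section build such tables directly.

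### 3.1 The dichotomy

We say that $x$ has *accuracy* $\epsilon$ if $\Phi(x)-\inf\Phi\le\epsilon L$.

**Theorem 2.** *Fix $0<\mu<L$ and a nondegenerate rule. Consider instances of (PFL) with $f_i\in\mathcal F$ and $\|x_i\|\le1$. Exactly one of the following holds.*

*i) The rule is FLIX: there is $\alpha$ such that $T_f(x)=\alpha x+(1-\alpha)x_f$ for all $f\in\mathcal F$ and all $x$. Every accuracy $\epsilon\le1/2$ can then be reached with $O\big(nd\kappa\log^2(d\kappa/\epsilon)\big)$ bits.*

*ii) There are $n$ and $\epsilon,c>0$, independent of $d$, such that for all large $d$, every protocol that reaches accuracy $\epsilon$ with probability at least $2/3$ uses at least $e^{cd}$ bits. This holds even for $C^\infty$ losses whose third derivatives are bounded independently of $d$.*

Within this class there is no intermediate behavior. Once gradients have any effect on the deployed model, the problem is exponentially hard.

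### 3.2 One-shot averaging

We now specialize to MAML with $H$ steps of size $1/L$. Define
$$x^{\rm avg}=\frac1n\sum_{i}x_i,\qquad V=\frac1n\sum_i\|x_i-x^{\rm avg}\|^2,\qquad \tau_H=\frac{L}{2\sum_{j=0}^{2H}q^{-j}}.$$
The point $x^{\rm avg}$ is the FLIX initialization and takes one round to compute. As $\mu\to0$, the constant $\tau_H$ tends to $L/(4H+2)$. The next bound is known (Kim, 2024), and we include a short proof.

**Proposition 1.** *For $f\in\mathcal F$ and $H\ge1$, we have $f(T_f(x))-f(x_f)\le\tau_H\|x-x_f\|^2$. Consequently $\Phi(x^{\rm avg})\le\tau_HV$.*

Call an instance *adaptable* if there is a point $x^\circ$ that two gradient steps on $f_i$ carry exactly to $x_i$, for every $i$. It has *radius* $\Lambda$ if $x^\circ$ can be chosen with $\|x^\circ-x^{\rm avg}\|\le\Lambda\sqrt V$. For $H\ge2$, an adaptable instance has $\min\Phi=0$. For a distribution over clients, we replace all averages by expectations.

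**Theorem 3.** *Fix $0<\mu<L$, $H\ge2$ and $\epsilon\in(0,1)$. Call $x$ an improvement if $\Phi(x)<(1-\epsilon)\tau_HV$. The following hold even when half of the clients have minimizer $e_1$ and half have minimizer $-e_1$.*

*i) **Communication.** There is $n=n(\epsilon)$ such that every protocol that finds an improvement with probability at least $2/3$ on all adaptable instances of radius $18$ uses $e^{\Omega(d)}$ bits. If the radius is unrestricted, no protocol of finite cost does so, even for $d=3$.*

*ii) **Computation.** Finding an improvement on adaptable instances is NP-hard. Each loss may be taken to be a function from a fixed finite list, applied to a constant number of coordinates, plus $\frac L2\|\cdot\|^2$ of the other coordinates.*

*iii) **Generalization.** Suppose a learner sees the entire losses of $n$ independently sampled clients and outputs $\hat x$. For $d=3$, every $n$ and every learner, there is an adaptable distribution with*
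$$\mathbb E\,\Phi(\hat x)\ge(1-\epsilon)\tau_HV.$$
*If $d\ge C(\epsilon)n$, there is such a distribution of radius $18$.*

*For $H=1$, the same statements hold on instances with $\inf\Phi\le\epsilon\tau_1V$, with $18$ replaced by a constant depending on $\epsilon$ and $\kappa$.*

Together, Proposition 1 and Theorem 3 have three consequences.

- **Further rounds do not help.** FLIX converts additional communication into geometric convergence. For MAML, any subexponential amount of communication leaves the worst-case error asymptotically where the first round put it.
- **Further steps do not repair the initialization.** The model $x^\circ$ needs two steps. The model that is found is given $H$ steps, for any fixed $H$, and still suffers the worst-case rate of gradient descent.
- **Further clients do not help.** The mean of $n$ sampled minimizers has expected loss at most $(1+1/n)\tau_HV$ on a new client. No learner can guarantee a constant smaller than $\tau_H$.

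# APPENDIX

## A BASIC FACTS AND NOTATION

After rescaling losses and stepsizes, we assume $L=1$, so that $\mu+q=1$. We use four standard facts.

**Fact 1** (Moreau; see Bauschke and Combettes, 2017). For a closed proper convex function $h$, let $\operatorname{env}h(y)=\min_u\{h(u)+\frac12\|u-y\|^2\}$, with minimizer $\operatorname{prox}_h(y)$. The class $\mathcal F$ consists exactly of the functions
$$f=\tfrac\mu2\|\cdot\|^2+q\operatorname{env}h,\qquad\text{for which}\quad y-\nabla f(y)=q\operatorname{prox}_h(y).\tag{3}$$
Moreover, $u=\operatorname{prox}_h(y)$ if and only if $y-u\in\partial h(u)$. Two such pairs satisfy $\langle y-y',u-u'\rangle\ge\|u-u'\|^2$.

**Fact 2.** There are at least $e^{m/8}$ unit vectors in $\mathbb R^m$ with pairwise inner products at most $1/2$. Indeed, for a maximal such family the caps $\{\langle v,\cdot\rangle>1/2\}$ cover the sphere, and each has measure at most $e^{-m/8}$.

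**Fact 3** (Bar-Yossef et al., 2004). Fix $n\ge2$. Suppose $n$ players hold subsets of an $M$-element set. The subsets are promised either to be pairwise disjoint, or to share one element and be otherwise disjoint. A randomized broadcast protocol that decides which, with probability at least $2/3$, uses $\Omega_n(M)$ bits.

**Fact 4** (Arora et al., 1998, with sequential repetition). For every $\delta>0$ there is $k$ with the following property. Given Boolean constraints on $k$ variables each, it is NP-hard to distinguish satisfiable systems from systems in which every assignment satisfies at most a $\delta$ fraction of the constraints.

## B PROOFS FOR SECTIONS 2 AND 3

### B.1 Proof of Theorem 1

Put $a(x)=\frac12(x+N(x)/\ell_H)$ and $b(x)=\frac12(x-N(x)/\ell_H)$. The Lipschitz condition is equivalent to
$$\langle a(x)-a(x'),\,b(x)-b(x')\rangle\ge0.\tag{4}$$

**Step 1: a path from $x$ to $N(x)$.** Let $\vartheta=\pi/(H+1)$, $c=\cos\vartheta$ and $\beta=c/(1+c)$. Write $C_t=\cos t\vartheta$ and $S_t=\sin t\vartheta$. For $0\le t\le H+1$, define unit vectors in $\mathbb R^3$ by
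$$M_t=(C_t,S_t,0),\qquad P_t=C_tM_t+S_t\big(\beta S_t,\,-\beta C_t,\,\sqrt{1-\beta^2}\big).$$
For $t\ge1$, the identity $\beta\sin\vartheta=c\tan(\vartheta/2)$ gives
$$\langle P_{t-1},M_t\rangle=\langle M_{t-1},P_t\rangle=c\,\frac{\cos((t-\frac12)\vartheta)}{\cos(\vartheta/2)}=c\langle P_t,M_t\rangle+\beta S_t\sin\vartheta.\tag{5}$$
Since $\beta\sin^2\vartheta=c(1-c)$ and $S_{t-1}S_t\ge0$, we also have
$$\langle P_{t-1},P_t\rangle=cC_{t-1}C_t+\beta\sin^2\vartheta+(\beta^2c+1-\beta^2)S_{t-1}S_t\ge c^2+c(1-c)=c.\tag{6}$$
Finally, $\langle M_{t-1},M_t\rangle=c$. Define
$$z_t(x)=c^t\big(P_t\otimes a(x)+M_t\otimes b(x)\big)\in\mathbb R^{3d}.$$
Then $z_0(x)=(x,0,0)$. Since $M_{H+1}=(-1,0,0)$, equation (5) shows that $P_H$ has first coordinate $c$. The first coordinate of $M_H$ is $-c$. Hence the first block of $q^Hz_H(x)$ is $q^Hc^{H+1}(a-b)=N(x)$.

Let primes denote evaluation at $x'$. By (5) and (6), there are $\xi_t,\zeta_t\ge0$ such that
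$$\langle z_{t-1}-z_t,\ z_t'\rangle=\xi_t\langle a,a'\rangle+\zeta_t\big(\langle a,b'\rangle+\langle b,a'\rangle\big).\tag{7}$$

**Step 2: one loss for all steps.** We add a coordinate that distinguishes the steps. For a large number $\Lambda$, put
$$y_t(x)=\big(q^tz_t(x),\ \Lambda(q/2)^t\big),\qquad U_t=y_t/q,\qquad G_t=y_{t-1}-U_t.$$
Both $U_t$ and $G_t$ have last coordinate $\Lambda\omega_t$, where the numbers $\omega_t=\frac12(q/2)^{t-1}$ are distinct. We claim that any two pairs $(U,G)=(U_t(x),G_t(x))$ and $(U',G')=(U_{t'}(x'),G_{t'}(x'))$, with $1\le t,t'\le H$, satisfy
$$\tfrac12\langle G,U\rangle+\tfrac12\langle G',U'\rangle-\langle G,U'\rangle\ge0.\tag{8}$$
If $t=t'$, the symmetry of (7) makes the left side equal to $\frac12\langle G-G',U-U'\rangle$. This is nonnegative by (4) and (7). If $t\ne t'$, the last coordinate contributes $\frac12\Lambda^2(\omega_t-\omega_{t'})^2$. The other coordinates contribute a bounded amount because $X$ is bounded. So (8) holds for large $\Lambda$.

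Define
$$h(y)=\sup_{1\le t\le H,\ x\in X}\Big\{\langle G_t(x),y\rangle-\tfrac12\langle G_t(x),U_t(x)\rangle\Big\}.$$
By (8), the supremum at $y=U_t(x)$ is attained at $(t,x)$. Thus $G_t(x)\in\partial h(U_t(x))$, and so $q\operatorname{prox}_h(y_{t-1}(x))=y_t(x)$. By Fact 1, the $y_t(x)$ are gradient descent iterates for a function in $\mathcal F$. Translating the last coordinate moves the starting point to $(x,0)$.

**Step 3: sharpness.** Suppose that $N(x)=-\ell x$, with $\ell>0$, is realized at two distinct points. Let $\Delta_t$ be the difference between the two runs after $t$ steps. Let $\Delta_{H+1}=-\ell\Delta_0$ be the projection of $\Delta_H$ onto the first block. All these vectors are nonzero. Let $\vartheta_t$ be the angle between $\Delta_{t-1}$ and $\Delta_t$.

Fact 1 gives $\|\Delta_t\|\le q\|\Delta_{t-1}\|\cos\vartheta_t$ for $t\le H$, and $\|\Delta_{H+1}\|=\|\Delta_H\|\cos\vartheta_{H+1}$. The angles lie in $[0,\pi/2)$ and sum to at least $\pi$. Since $\log\cos$ is concave and decreasing, $\ell\le q^H\prod_t\cos\vartheta_t\le\ell_H$. ∎

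### B.2 Proof of Theorem 2

**The FLIX case.** Here $\Phi/\alpha^2\in\mathcal F$ and $0\le\Phi(0)/\alpha^2\le1/2$, so the minimizer satisfies $\|x_*\|\le\sqrt\kappa$. Run gradient descent on $\Phi/\alpha^2$ from $0$ with unit stepsize. Each client broadcasts the gradient of its term, rounded to within $\sqrt\epsilon/(2\kappa)$ in norm. An exact step is a $q$-contraction, so
$$\|x^k-x_*\|\le q^k\sqrt\kappa+\sqrt\epsilon/2.$$
Every transmitted gradient has norm $O(\sqrt\kappa)$ and takes $O(d\log(d\kappa/\epsilon))$ bits. After $O(\kappa\log(\kappa/\epsilon))$ rounds the error is at most $\epsilon$. This proves the bound in i), which excludes ii).

Now assume that the rule is not FLIX.

**Step 1: a shortest representation.** Among the rules that induce the same maps $T_f$, choose one with the smallest $H$. Then $H\ge1$. Put $k=H+1$ and $x_f=0$. Treating the gradients as free variables $g_j\in\mathbb R^k$, formula (1) defines real-analytic maps
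$$Y_t(x,g_0,\dots,g_{t-1})=\alpha_tx-\sum_{j<t}\gamma_{t,j}g_j.$$
The arguments span at most $k$ dimensions, so an identity among these maps in $\mathbb R^k$ holds in every dimension. We record three properties.

- The map $Y_H$ depends on $g_{H-1}$. Otherwise we could set $g_{H-1}=0$ and delete a step.
- No two of $Y_0,\dots,Y_H$ coincide. For $Y_H$ this follows from the first property. If $Y_t\equiv Y_j$ with $j<t<H$, we could substitute $g_j$ for $g_t$ and delete step $t$.
- No $Y_t$ vanishes identically, since $Y_t(x,0)=\alpha_tx$.

**Step 2: a run through distinct points.** Call $f:\mathbb R^k\to\mathbb R$ *regular* if it is $C^\infty$, is quadratic outside a compact set, has $\nabla f(0)=0$, and has all Hessian eigenvalues in a compact subset of $(\mu,1)$.

Let $\Omega_t$ be the set of tuples $(x,g_0,\dots,g_{t-1})$ with $\|x\|<1$ such that the points $y_j=Y_j(x,g_0,\dots,g_{j-1})$, $j<t$, are distinct and nonzero, and some regular $f$ satisfies $\nabla f(y_j)=g_j$ for all $j<t$.

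Each $\Omega_t$ is open. To see this, choose smooth cutoffs $\chi_j$ equal to $1$ near $y_j$, with disjoint compact supports that avoid $0$. A sufficiently close tuple, with points $y_j'$ and gradients $g_j'$, is realized by the regular function
$$f(y)+\sum_{j<t}\chi_j(y)\,\langle g_j'-\nabla f(y_j'),\,y\rangle .$$

Each $\Omega_t$ with $t\le H+1$ is also nonempty. This is clear for $t=0$. A nonzero analytic map has a nowhere dense zero set. So by Step 1, a nonempty $\Omega_t$ with $t\le H$ contains a tuple for which $y_t\notin\{0,y_0,\dots,y_{t-1}\}$. Appending $g_t=\nabla f(y_t)$ gives an element of $\Omega_{t+1}$.

The vector
$$\nu=\big(\partial Y_H/\partial g_{H-1}\big)^{\!\top}g_H$$
is an analytic function of the tuple and is not identically zero. Fix a tuple in $\Omega_{H+1}$ with $\nu\ne0$, together with its regular function $f$.

**Step 3: hiding a set in the loss.** Let $d=k+m$. From now on, all constants are independent of $m$. On $\mathbb R^k\times\mathbb R^m$, let
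$$f_\emptyset(u,w)=f(u)+\tfrac\lambda2\|w\|^2,\qquad\lambda\in(\mu,1).$$
Run the rule from $(x+\xi,w)$, and write $\rho=\|(\xi,w)\|$. Every vector in the run has a multiple of $w$ as its second block. These multiples, and the first blocks, are smooth functions of $(\xi,\|w\|^2)$. Hence the last gradient is evaluated at
$$(y_{H-1}+J\xi,\ pw)+O(\rho^2)\tag{9}$$
for a fixed matrix $J$ and $p=p_{H-1}$. Here $p_t=\alpha_t-\lambda\sum_{j<t}\gamma_{t,j}p_j$, with the stepsizes evaluated at the fixed tuple. Thus $p$ is a polynomial in $\lambda$ with nonzero constant term. Fix $\lambda$ so that $p\ne0$.

Choose a smooth compactly supported $\chi$ on $\mathbb R^k$ such that $\theta:=-\langle\nu,\nabla\chi\rangle$ satisfies $\max\theta=\theta(0)=1$. Any nonzero bump function has this property after translation and scaling. Let $\beta:\mathbb R^m\to[0,1]$ be a smooth radial bump of fixed profile, supported in the ball of radius $1/4$, with $\beta(0)=1$. Let $\mathcal K$ be the family from Fact 2. For $S\subseteq\mathcal K$ and small $\delta,\eta>0$, define
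$$f_S(u,w)=f_\emptyset(u,w)+\delta\eta^2\,\chi\Big(\frac{u-y_{H-1}}\eta\Big)\sum_{v\in S}\beta\Big(\frac w{p\eta}-v\Big).$$
The summands have disjoint supports. So the perturbation has Hessian of norm $O(\delta)$, uniformly in $\eta$, $S$ and $m$. Fix $\delta$ so that $f_S\in\mathcal F$.

The points $0,y_0,\dots,y_H$ are distinct. Hence there is $\rho_0>0$ such that, for $\rho\le\rho_0$ and small $\eta$, the perturbation vanishes near the minimizer, the earlier query points and the deployed point. Its only effect is to change the last gradient by a vector $(e',e'')$ of norm $O(\eta)$.

The excess loss of the deployed point is a smooth function of $(\xi,w,e',e'')$. Its second derivatives near the origin are bounded independently of $m$, because the stepsizes depend only on inner products. It is invariant under $(w,e'')\mapsto(-w,-e'')$. It therefore equals
$$\phi_0+\langle a,\xi\rangle+\langle\nu,e'\rangle+O(\rho^2+\eta^2)$$
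for a fixed number $\phi_0$ and a fixed vector $a$. The gradient of the perturbation is $O(1)$-Lipschitz, so by (9) the excess loss is
$$\phi_0+\langle a,\xi\rangle-\delta\eta\,\theta\Big(\frac{J\xi}\eta\Big)\sum_{v\in S}\beta\Big(\frac w\eta-v\Big)+O(\rho^2+\eta^2).\tag{10}$$

**Step 4: the reduction.** Given $S,S'\subseteq\mathcal K$, let two clients hold the losses
$$(\xi,w)\mapsto f_S(x+\xi,w),\qquad(\xi,w)\mapsto f_{S'}(x-\xi,w).$$
Let the other $n-2$ clients hold $\frac{\lambda_0}2\|(\xi,w)\|^2$. All minimizers lie in the unit ball. Rules commute with rigid motions, so (10) applies to both of the first two clients, and their linear terms cancel.

By (2), each remaining client has excess loss at least $c_1\rho^2$ everywhere, for some $c_1>0$. For $\rho\le1$ its excess loss is also $O(\rho^2)$. Fix $n$ so large that $(n-2)c_1\rho^2$ dominates the two $O(\rho^2)$ terms from (10), and $(n-2)c_1\rho_0^2\ge2\phi_0$.

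If $S\cap S'=\emptyset$, at most one bump of one client contributes at any point with $\rho\le\rho_0$. For $\rho>\rho_0$ we have $n\Phi\ge2\phi_0$. Therefore
$$n\Phi\ge2\phi_0-\delta\eta-O(\eta^2)\quad\text{everywhere}.$$
If instead $v\in S\cap S'$, then
$$n\Phi(0,\eta v)\le2\phi_0-2\delta\eta+O(\eta^2).$$
Fix $\eta$ so that both error terms are at most $\delta\eta/4$, and put $\epsilon=\delta\eta/(4n)$. An output of accuracy $\epsilon$ has $n\Phi\le2\phi_0-\frac32\delta\eta$ when the sets intersect. Every point has $n\Phi\ge2\phi_0-\frac54\delta\eta$ when they do not.

The first two clients can distinguish these cases with $O(1)$ further bits, by announcing their capped and rounded excess losses at the output. By Facts 2 and 3, the protocol uses $\Omega(e^{m/8})$ bits. Since $\eta$ is fixed, the third derivatives of the losses are bounded independently of $d$. ∎

### B.3 Proof of Proposition 1

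Assume $x_f=0$ and $f(0)=0$. In (3) we then have $0\in\partial h(0)$ and $h(0)=0$. Let $y_0=x,y_1,\dots$ be the iterates, and put
$$u_t=\operatorname{prox}_h(y_t),\quad g_t=y_t-u_t,\quad h_t=h(u_t),\quad m_t=\langle g_t,u_t\rangle,\quad D_t=\|g_t\|^2.$$
Convexity gives $m_t\ge h_t$. Let $Q_t=q^{-t}$ and $B_t=\sum_{j\le t}Q_j$, so that $Q_t=\mu B_t+q$ and $B_{t+1}=1+B_t/q$. Since $y_{t+1}=qu_t$,
$$\|x\|^2=Q_H^2\|u_H\|^2+\Sigma_H,\qquad\text{where}\quad\Sigma_t=\sum_{j\le t}Q_j^2(D_j+2m_j).$$
We show by induction that
$$\Sigma_t\ge B_t^2(D_t+2\mu m_t)+2qB_th_t.\tag{11}$$
For $t=0$ this follows from $m_0\ge h_0$. For the inductive step, note that
$$u_t-u_{t+1}=\mu u_t+g_{t+1}=(\mu u_{t+1}+g_{t+1})/q.$$
Let $R=\langle g_{t+1},u_t-u_{t+1}\rangle=(\mu m_{t+1}+D_{t+1})/q$. Convexity gives $h_t\ge h_{t+1}+R$. Monotonicity of $\partial h$ gives $\mu m_t+\langle g_t,g_{t+1}\rangle\ge R$, and hence $D_t+2\mu m_t\ge2R-D_{t+1}$. Therefore
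$$\begin{aligned}\Sigma_{t+1}&\ge B_t^2(2R-D_{t+1})+2qB_t(h_{t+1}+R)+Q_{t+1}^2(D_{t+1}+2m_{t+1})\\&=B_{t+1}^2(D_{t+1}+2\mu m_{t+1})+2qQ_{t+1}m_{t+1}+2qB_th_{t+1}.\end{aligned}$$
Using $m_{t+1}\ge h_{t+1}$ completes the induction.

By (3), $2f(y_H)=\mu\|u_H\|^2+D_H+2\mu m_H+2qh_H$. We also have
$$Q_H^2=\mu B_{2H}+q,\qquad B_{2H}-B_H=Q_H(B_H-1),\qquad B_H^2-B_{2H}=q(B_H-1)^2.$$
Combining these with (11) and $h_H\le m_H$ gives
$$\|x\|^2-2B_{2H}f(y_H)\ge q\,\|u_H-(B_H-1)g_H\|^2\ge0.$$
This is the claim, since $\tau_H=1/(2B_{2H})$. ∎

We will need the equality case. Take $d=1$, $x=1$ and $h=s|\cdot|$ with $s=1/B_{2H}$. For $t\le H$ we have $g_t=s$ and $u_t=(B_{2H}-B_t)s/Q_t>0$. In particular, $u_H=(B_H-1)s$. Every inequality above is then an equality, so $f(y_H)=\tau_H$.

### B.4 Proof of Theorem 3

All three parts use one family of losses. Keep $s=1/B_{2H}$, and fix $r\in(0,1]$ and $\theta\in(0,1)$. Let $S$ be a finite set of unit vectors in $\mathbb R^m$, which we call *keys*. For $(u,w)\in\mathbb R\times\mathbb R^m$, let $h_S(u,w)=s|u|+r\|w\|$ if
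$$|u|\le2,\qquad\|w\|\le r,\qquad\frac{\theta|u|}2+\frac{\langle v,w\rangle}r\le1\quad\text{for all }v\in S,\tag{12}$$
and let $h_S=+\infty$ otherwise. For $\sigma\in\{\pm1\}$, let $f_{\sigma,S}\in\mathcal F$ be the function (3) built from $h_S$, translated so that its minimizer is $(\sigma,0)$.

We say that $w$ *selects* $v$ if $\langle v,w\rangle>(1-\theta)\|w\|$.

**Lemma 1.** *Let $\Lambda=2r+2/(r\theta)$.*

*i) If $v\in S$, gradient descent on $f_{\sigma,S}$ from $(0,\Lambda v)$ has excess loss at most $r^2/2$ after one step and reaches the minimizer after two.*

*ii) There are functions $a_{+},a_{-}:\mathbb R\to[0,2\tau_H]$, independent of $S$, with $a_++a_-\ge2\tau_H$ and the following property. If $w$ selects no key in $S$, then the excess loss after $H$ steps from $(u,w)$ is at least $a_\sigma(u)$.*

*Proof.* i) In coordinates centered at the minimizer, the starting point is $(-\sigma,\Lambda v)$. The point $(0,rv)$ satisfies (12), and
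$$(-\sigma,\Lambda v)-(0,rv)=(0,rv)+\frac2\theta\Big(-\frac{\sigma\theta}2,\ \frac vr\Big).$$
The first term on the right is a subgradient of $s|u|+r\|w\|$ at $(0,rv)$. The second is an outward normal to the set (12) at that point. By Fact 1, the first iterate is $(0,qrv)$, whose excess loss is at most $r^2/2$ by smoothness. This vector lies in $\partial h_S(0)$, so the second iterate is $0$.

ii) The map $\operatorname{prox}_{h_\emptyset}$ acts separately on the two blocks. It sends the first into $[-2,2]$, and sends $w$ to a nonnegative multiple of $w$ of norm at most $r$. If $w$ selects no key in $S$, the result satisfies (12). Since $h_S\ge h_\emptyset$ with equality at that point, it is also the value of $\operatorname{prox}_{h_S}$. The new second block again selects no key in $S$. By induction, the whole run coincides with the run for $S=\emptyset$.

Let $\ell$ be the one-dimensional function (3) built from $s|\cdot|$ restricted to $[-2,2]$. Its gradient step on $[0,\infty)$ is $\pi(t)=q\min\{(t-s)_+,2\}$. The final excess loss is thus at least $\psi(|u-\sigma|)$, where $\psi=\ell\circ\pi^H$.

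The function $\psi$ is nondecreasing. It is convex on $[0,2]$, where it is a composition of convex nondecreasing maps. Also $\psi(0)=0$, and $\psi(1)=\tau_H$ by the equality case in Section B.3. Put
$$a_\sigma(u)=\min\{\psi(|u-\sigma|),\,2\tau_H\}.$$
If $|u|\le1$, convexity gives $\psi(1-u)+\psi(1+u)\ge2\tau_H$. If $|u|>1$, one of the two distances exceeds $2$, and $\psi(2)\ge2\tau_H$. In both cases $a_+(u)+a_-(u)\ge2\tau_H$. ∎

Consider any population of clients $f_{\sigma,S}$ in which the two signs are equally frequent. Then $x^{\rm avg}=0$ and $V=1$. If all the sets share a key, the instance is adaptable with radius $\Lambda$. Let $P(w)$ be the fraction of clients whose set contains a key selected by $w$. Lemma 1 gives
$$\Phi(u,w)\ge\big(1-2P(w)\big)\,\tau_H.\tag{13}$$

For $H\ge2$, take $r=1$. For $H=1$, take $r=\sqrt{2\epsilon\tau_1}$, so that a shared key gives $\inf\Phi\le\epsilon\tau_1$. The rest of the proof is the same in both cases, apart from the value of $\Lambda$.

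For parts i) and iii), we use one of two families $\mathcal K$ of $M$ keys. In each, a vector selects at most one key.

- **Bounded radius.** Take $m=d-1$, the family from Fact 2, and $\theta=1/8$. Then $M\ge e^{m/8}$, and $\Lambda=18$ when $r=1$. Selecting both $v$ and $v'$ would imply $\|v+v'\|>7/4$, whereas $\|v+v'\|\le\sqrt3$.
- **Dimension three.** Take any number $M$ of points on the unit circle, and take $\theta$ small enough.

**Proof of i).** Let $n\ge2/\epsilon$ be even. Given sets $S_1,\dots,S_n\subseteq\mathcal K$ as in Fact 3, give client $i$ the loss $f_{(-1)^i,S_i}$. Run the protocol. Then let each client announce whether the output selects one of its keys.

If the sets are pairwise disjoint, at most one client says yes. If they share an element, the instance is adaptable, so the output is an improvement with probability at least $2/3$. By (13), an improvement has $P(w)>\epsilon/2\ge1/n$, so at least two clients say yes. Fact 3 shows that the protocol uses $\Omega_n(M)-n$ bits. The two families of keys give the two claims.

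**Proof of ii).** Apply Fact 4 with $\delta=\epsilon/2$. Use the keys $\{\pm1\}^k/\sqrt k$, and take $\theta$ so small that a vector selecting $v$ has the same signs as $v$.

The shared model has one coordinate $u$, and one coordinate $w_j$ for each Boolean variable. For a constraint on a set $I$ of variables, let $S$ be the set of keys whose signs satisfy it. Create two clients, one for each $\sigma$, with losses
$$f_{\sigma,S}(u,w_I)+\tfrac12\sum_{j\notin I}w_j^2.$$
Only finitely many functions $f_{\sigma,S}$ occur. The coordinates outside $I$ vanish after one step.

If $z$ is a satisfying assignment, then $x^\circ=(0,\Lambda z/\sqrt k)$ shows that the instance is adaptable. Conversely, (13) holds with each client testing its own block $w_I$. So the signs of any improvement satisfy more than a $\delta$ fraction of the constraints. Running an algorithm for finding improvements, and counting the constraints that its signs satisfy, therefore decides the problem in Fact 4.

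**Proof of iii).** Let $\delta=\epsilon/4$ and suppose $M\ge\delta^{-n-1}$. This can always be arranged in dimension three. It holds for the first family once $d\ge C(\epsilon)n$.

Draw $v^\circ$ uniformly from $\mathcal K$. A random client has a uniform sign and an independent set $S$. The set contains $v^\circ$, and contains each other key independently with probability $\delta$. For every $v^\circ$, this distribution is adaptable with radius $\Lambda$.

Reveal the signs and sets of the $n$ training clients to the learner. Given them, $v^\circ$ is uniform on the intersection of the sets. This intersection has size $1+Z$, where $Z\sim\mathrm{Bin}(M-1,\delta^n)$. The output therefore selects $v^\circ$ with probability at most
$$\mathbb E\,\frac1{1+Z}\le\frac1{M\delta^n}\le\delta.$$
Any other key belongs to a new client's set with probability $\delta$. Hence $\mathbb E\,P(w)\le2\delta$, and (13) gives $\mathbb E\,\Phi(\hat x)\ge(1-\epsilon)\tau_H$. Some fixed $v^\circ$ satisfies the same bound. ∎

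## C DISCUSSION OF OTHER PERSONALIZATION METHODS

Theorem 2 concerns the loss of the deployed model under rules of the form (1). Several tractable formulations lie outside this class. The penalized objective of Hanzely and Richtárik (2020) is convex, but it charges for the distance between models and so is not of the form (PFL). Any affine map prepared before $x$ is known preserves convexity, including FLIX with client-specific or matrix weights. So does exact minimization of $f_i$ over a ball around $x$, which is not a finite sequence of gradient steps. The theorem also does not cover rules that use function values or coordinatewise stepsizes.

The exact threshold in Theorem 3 is proved for the stepsize $1/L$. For other stepsizes, Theorem 2 gives an exponential lower bound at some constant accuracy, but we do not identify the best constant. All lower bounds here are worst-case statements over $\mathcal F$. They leave open which narrower classes of losses, such as regularized logistic regression, admit efficient meta-learning.
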